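\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\B}{\mathbf{B}}

\begin{document}

\title{A Scalar Convergence Analysis of Constrained\\
Maximum Correntropy Adaptive Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The constrained maximum correntropy criterion (CMCC) algorithm is a linearly
constrained adaptive filter designed for impulsive noise. Peng et al.\ derived
its step-size condition and its steady-state mean square deviation (MSD) by
separating the kernel gain from the data. Their derivation uses two energy
relations, matrix fourth-moment identities and the inverse of an
$M^2\times M^2$ matrix, where $M$ is the filter length. This paper obtains both
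results, under the same separation, from one scalar inequality. In suitable
coordinates each rescaled weight error power is a running average of the mean
square error, so the largest distance from equilibrium contracts. The argument
also proves that the steady state exists, gives the MSD in closed form, and does
not need a Gaussian a priori error. Since separation is an idealization, a
supplementary argument shows that the explicit step-size condition keeps the MSD
bounded without it, for every noise distribution.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{inear} constraints on an adaptive filter express prior
knowledge, such as the look direction of an array or the linear phase of a
channel. The basic algorithm is Frost's \emph{constrained least mean square}
(CLMS) filter \cite{frost}. Griffiths and Jim \cite{gj} showed how to run it as
an unconstrained filter of lower dimension. Godara and Cantoni \cite{gc} computed
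its misadjustment, and Arablouei et al.\ \cite{adw} obtained its mean square
deviation (MSD) by energy conservation.

A squared-error cost reacts strongly to outliers, and correntropy \cite{lpp} is a
common replacement. Chen et al.\ \cite{chen} studied the steady state of the
unconstrained correntropy filter. He et al.\ \cite{he} gave step-size conditions
for a sparse variant under particular input and noise models. Peng et al.\
\cite{peng} introduced the \emph{constrained maximum correntropy criterion}
(CMCC) algorithm. Their main theoretical result is a sufficient condition for
mean square stability, together with a formula for the steady-state MSD. As in
\cite{adw}, the condition comes from an unweighted energy relation and the
formula from a weighted one. Both use Isserlis' theorem, and the second is solved
with Kronecker products after a steady state has been assumed. Gogineni and Mula
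\cite{gm} also used vectorized energy relations for a logarithmic cost.

For the ordinary LMS filter with Gaussian input, the diagonal of the weight error
covariance obeys a closed recursion. This fact, the exact stability region and
the steady-state error go back to Horowitz and Senne \cite{hs} and to Feuer and
Weinstein \cite{fw}. Meterez et al.\ \cite{met} used the recursion to simplify
risk bounds for stochastic gradient descent. The shortest LMS analysis we know is
that of Valeyre \cite{val}. It derives the recursion coordinate by coordinate,
locates the spectrum of a diagonal-plus-rank-one transition matrix, and then
solves for the fixed point. We use the same diagonal recursion and the reduction
of \cite{gj}. In place of the last two steps we use one contraction estimate in a
weighted maximum norm, a standard tool for nonnegative iterations \cite{bt}.

The paper makes three contributions.
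\begin{itemize}
\item First, the stability condition and the steady-state MSD of \cite{peng} are
proved together by a scalar inequality. No transition matrix is formed, and the
only fourth moment needed is that of a single Gaussian variable.
\item Second, the hypotheses are reduced. Convergence of the MSD is proved, the
separation of the gain from the data need only hold asymptotically, and the a
priori error need not be Gaussian.
\item Finally, as a supplement that the main proof does not use, the MSD is shown
to be bounded with no separation assumption and no moment condition on the noise.
\end{itemize}

Section II recalls the algorithm and removes the constraint. Section III contains
the convergence analysis, and Section IV concludes. The appendices translate the
result into the formulas of \cite{peng} and prove the supplement. Equation
numbers quoted from \cite{peng} refer to its arXiv version.

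\section{CMCC Algorithm}

\subsection{Weight Update}

An unknown system $W^*\in\mathbb{R}^M$ is observed through
$d(n)=W^{*T}X(n)+\upsilon(n)$, where the input $X(n)$ has positive-definite
covariance $\R$ and $\upsilon(n)$ is noise. The filter weights must satisfy
$C^TW=f$, where $C$ is $M\times K$ of rank $K<M$. With the error
$e(n)=d(n)-W^T(n-1)X(n)$ and step-size $\eta$, the CMCC update is
\begin{align}\label{update}
W(n)=P\left[W(n-1)+\eta g_n e(n)X(n)\right]+Q,\qquad
g_n=g(e(n)),\quad g(t)=\exp\Big(-\frac{t^2}{2\sigma^2}\Big).
\end{align}
Here $P=\I_M-C(C^TC)^{-1}C^T$ is the orthogonal projector onto $\ker C^T$ and
$Q=C(C^TC)^{-1}f$. The initial vector is any fixed feasible vector, for example
$Q$. Deviations $\tilde W(n)=W(n)-W_{opt}$ are measured from
\begin{align}\label{wopt}
W_{opt}=W^*-\varepsilon_w,\qquad
\varepsilon_w=\R^{-1}C(C^T\R^{-1}C)^{-1}(C^TW^*-f),
\end{align}
as in \cite[(39)]{peng}. Note that $C^TW_{opt}=f$ and $P\R\varepsilon_w=0$.

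\subsection{Unconstrained Form}

Every iterate is feasible. Hence $\tilde W(n)\in\ker C^T$, and (\ref{update})
just adds $\eta g_ne(n)PX(n)$ to $W(n-1)$. Let $q_1,\dots,q_{M-K}$ be an
orthonormal basis of $\ker C^T$ consisting of eigenvectors of $\Upsilon=P\R P$,
with eigenvalues $\lambda_i>0$. Put
\begin{align*}
w_i(n)=q_i^T\tilde W(n),\qquad u_i(n)=q_i^TX(n),\qquad
z(n)=\upsilon(n)+\varepsilon_w^TX(n).
\end{align*}
Then $\|\tilde W(n)\|^2=\sum_i w_i^2(n)$, and the algorithm becomes
\begin{align}\label{scalar}
w_i(n)=w_i(n-1)+\eta g_ne(n)u_i(n),\qquad
e(n)=z(n)-\sum_j w_j(n-1)u_j(n).
\end{align}
When time arguments are omitted, $w$ is taken at time $n-1$ and $e,u,z$ at time
$n$.

\section{Convergence Analysis}

We work under three assumptions.
\begin{enumerate}
\item The inputs $X(n)$ are independent, with law $\mathcal N(0,\R)$.
\item The noise is i.i.d.\ and independent of the inputs, with mean zero and
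finite variance $\sigma_\upsilon^2$.
\item The gain separates from the data asymptotically. That is,
$E[g_n]\to a>0$, $E[g_n^2]\to b$, and there is a sequence $\epsilon_n\to0$ such
that, for every $i$,
\begin{align}\label{sep}
\big|E[(g_n-a)\,eu_iw_i]\big|+\big|E[(g_n^2-b)\,e^2u_i^2]\big|
\le\delta_n:=\epsilon_n\big(1+E[\|\tilde W(n-1)\|^2]\big).
\end{align}
\end{enumerate}
Assumption 3) makes precise the separation used in \cite{peng}. There it is
worded as asymptotic uncorrelatedness of $g_n$ and $X(n)X^T(n)$. It is applied in
\cite[(21), (29), (30)]{peng} by taking $g_n$ and $g_n^2$ out of every
expectation, noise terms included, for an arbitrary weighting matrix. Condition
(\ref{sep}) asks for this only with the weights $q_iq_i^T$, and only in the
limit. The fourth assumption of \cite{peng}, a Gaussian a priori error, is not
needed. Since $0\le g_n\le1$, we have $a^2\le b\le a$.

\subsection{Mean Square Stability}

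Because $q_i^T\R q_j=0$ for $i\ne j$ and $q_i^T\R\varepsilon_w=0$, the jointly
Gaussian variables $u_1,\dots,u_{M-K},\varepsilon_w^TX(n)$ are independent.
Therefore $u_1,\dots,u_{M-K}$, $z$ and the vector $w$ are mutually independent.
Here $u_i\sim\mathcal N(0,\lambda_i)$, and $z$ has mean zero and variance
\begin{align*}
s^2=\sigma_\upsilon^2+\varepsilon_w^T\R\varepsilon_w .
\end{align*}
Let $k_i(n)=E[w_i^2(n)]$, which is finite by induction, and abbreviate
$k_i=k_i(n-1)$. Write $e=e_i-w_iu_i$, so that the pair $(e_i,w_i)$ is independent
of $u_i$. Since $E[u_i^4]=3\lambda_i^2$,
\begin{gather}
J:=E[e^2]=s^2+\sum_j\lambda_jk_j,\qquad E[eu_iw_i]=-\lambda_ik_i,\label{mom}\\
E[e^2u_i^2]=\lambda_iE[e_i^2]+3\lambda_i^2k_i=\lambda_iJ+2\lambda_i^2k_i.
\nonumber
\end{gather}
Squaring (\ref{scalar}) and using (\ref{sep}) gives
\begin{align}\label{rec}
k_i(n)=k_i-2\eta a\lambda_ik_i+\eta^2b\,(\lambda_iJ+2\lambda_i^2k_i)+O(\delta_n).
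\end{align}

Now suppose that
\begin{align}\label{step}
0<\eta<\frac{2a}{(2\lambda_{max}+\tr\Upsilon)\,b},
\end{align}
and define
\begin{align}\label{defs}
\mu=\frac{\eta b}{a},\qquad c_i=\frac{\mu}{2(1-\mu\lambda_i)},\qquad
\rho=\sum_i\lambda_ic_i,\qquad
\theta_i=\frac{2a^2}{b}\,\mu\lambda_i(1-\mu\lambda_i).
\end{align}
Condition (\ref{step}) says exactly that $0<c_i<1/\tr\Upsilon$ for all $i$. Hence
$\rho<1$ and $0<\theta_i\le\frac12$. As $\theta_ic_i=\eta^2b\lambda_i$, dividing
(\ref{rec}) by $c_i$ gives
\begin{align}\label{avg}
\frac{k_i(n)}{c_i}=(1-\theta_i)\frac{k_i}{c_i}+\theta_iJ+O(\delta_n).
\end{align}
So every $k_i/c_i$ is a running average of the same quantity $J$.

Let $J_\infty=s^2/(1-\rho)$ and $D_n=\max_i|k_i(n)/c_i-J_\infty|$. By
(\ref{mom}),
\begin{align*}
|J-J_\infty|=\Big|\sum_j\lambda_jc_j\Big(\frac{k_j}{c_j}-J_\infty\Big)\Big|
\le\rho D_{n-1}.
\end{align*}
Subtracting $J_\infty$ from (\ref{avg}) therefore yields
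\begin{align}\label{contract}
D_n\le(1-\kappa)D_{n-1}+\Gamma\epsilon_n(1+D_{n-1}),\qquad
\kappa=(1-\rho)\min_i\theta_i>0,
\end{align}
with a constant $\Gamma$. For large $n$ the right side is at most
$(1-\kappa/2)D_{n-1}+\Gamma\epsilon_n$. Thus $D_n\to0$, and the filter is mean
square stable.

\subsection{Steady-State Mean Square Deviation (MSD)}

The statement $D_n\to0$ means that $k_i(n)\to c_iJ_\infty$. Summing over $i$
completes the proof of the following result.

\begin{theorem}\label{main}
Under assumptions 1)--3) and condition (\ref{step}), the MSD converges, and
\begin{align}\label{msd}
S=\lim_{n\to\infty}E[\|\tilde W(n)\|^2]
=\big(\sigma_\upsilon^2+\varepsilon_w^T\R\varepsilon_w\big)\,
\frac{\sum_ic_i}{1-\sum_i\lambda_ic_i},\qquad
c_i=\frac{\eta b}{2(a-\eta b\lambda_i)}.
\end{align}
\end{theorem}

Condition (\ref{step}) is \cite[(27)]{peng}. Formula (\ref{msd}) is the value of
the expression \cite[(38)]{peng}, namely (see Appendix A)
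\begin{align}\label{kron}
S=\eta^2bs^2\,\vc^T\{\Upsilon\}(\I_{M^2}-\F)^{-1}\vc\{\I_M\},
\end{align}
where
\begin{align*}
\F=(\I_M-\eta a\R)P\otimes(\I_M-\eta a\R)P+\eta^2(2b-a^2)\,\R P\otimes\R P
+\eta^2b\,\vc\{\R\}\vc^T\{\Upsilon\}.
\end{align*}
The explicit condition \cite[(28)]{peng} is
\begin{align}\label{explicit}
0<\eta\le\frac{2}{2\lambda_{max}+\tr\Upsilon}.
\end{align}
Below the endpoint it implies (\ref{step}) because $b\le a$. At the endpoint it
does so whenever $s>0$, because then $b<a$ (Appendix B). Stability at the
endpoint in the noiseless case $s=0$ is included in Theorem~\ref{exact} below.

The constants $a$ and $b$ are the cases $j=1$ and $j=2$ of $\lim_nE[g^j(e(n))]$.
Appendix B shows that
\begin{align}\label{replace}
\Big|\lim_{n\to\infty}E[g^j(e(n))]-E[g^j(z)]\Big|
\le\frac{j\rho s^2}{2\sigma^2(1-\rho)},
\end{align}
which is $O(\eta)$ for small $\eta$. The term $E[g^j(z)]$ is evaluated as
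follows.
\begin{enumerate}
\item For Gaussian noise,
\begin{align}\label{gauss}
E[g^j(z)]=\frac{\sigma}{\sqrt{\sigma^2+js^2}}.
\end{align}
\item For non-Gaussian noise, with $\tau^2=\varepsilon_w^T\R\varepsilon_w$,
\begin{align}\label{nongauss}
\bigg|E[g^j(z)]-E[g^j(\upsilon)]-\frac{\tau^2}{2}
E\Big[\Big(\frac{j^2\upsilon^2}{\sigma^4}-\frac{j}{\sigma^2}\Big)
g^j(\upsilon)\Big]\bigg|\le\frac{3j^2\tau^4}{8\sigma^4}.
\end{align}
\end{enumerate}
Dropping the error terms and inserting these values in (\ref{kron}) gives the two
approximate MSD formulas \cite[(43), (46)]{peng}.

\textbf{Remark:} The proof uses (\ref{step}) only through $\mu\lambda_{max}<1$
and $\rho<1$, so Theorem~\ref{main} holds on that whole range. For $a=b=1$ this
is the classical LMS region of \cite{hs,fw}.

\textbf{Remark:} The proof of Theorem~\ref{main} applies to any gain in $[0,1]$
that does not depend on future data. Assumption 3) is exact for CLMS and for
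i.i.d.\ gains of positive mean that are independent of the data. For the Gaussian
kernel it is an idealization, here as in \cite{peng}, and we do not claim that
(\ref{msd}) is exact without it. Inequality (\ref{contract}) controls the effect
of a small violation. If $\limsup\epsilon_n=\epsilon<\kappa/(2\Gamma)$, then
$\limsup D_n\le2\Gamma\epsilon/\kappa$, so the MSD is asymptotically within
$O(\epsilon)$ of (\ref{msd}).

\subsection{Stability Without Separation}

Boundedness of the MSD needs no idealization. Far from $W_{opt}$, the mean change
of $\|\tilde W\|^2$ has a leading term that does not depend on the noise.
Appendix C bounds this term and deduces the following.

\begin{theorem}\label{exact}
Let assumption 1) hold, and let the noise be i.i.d.\ and independent of the
inputs, with an arbitrary distribution. If $0<\eta<4\sqrt2/\tr\Upsilon$, and in
particular if (\ref{explicit}) holds, then algorithm (\ref{update}) satisfies
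$\sup_nE[\|\tilde W(n)\|^2]<\infty$ for every $\sigma>0$.
\end{theorem}

\textbf{Remark:} This covers the Cauchy and alpha-stable noises that \cite{peng}
treats by simulation. It asserts boundedness only, and the bound may be large.
For instance, the step-size $0.5$ reported as divergent in
\cite[Sec.~IV-C]{peng} lies in this range, since $\tr\Upsilon<2/0.278$ there. The
MSD at that step-size is thus bounded, although the filter performs poorly.

\section{Conclusion}

Once the constraint is removed and the gain is separated, each rescaled weight
error power of CMCC is a running average of the mean square error. One
contraction inequality then gives the step-size condition, the existence of the
steady state and the MSD. The explicit step-size condition also guarantees a
bounded MSD without separation, under arbitrary noise. An exact expression for
the MSD without separation is not obtained here.

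\appendices

\section{Derivation of (\ref{kron})}

This appendix serves only to compare Theorem~\ref{main} with \cite{peng}. Put
$\T_P=P\T P$ and $\omega=\tr(\T\Upsilon)$. The equation
$(\I_{M^2}-\F)\vc\{\T\}=\vc\{\B\}$ means
\begin{align}\label{lin}
\T-\T_P+\eta a(\R\T_P+\T_P\R)-\eta^2b\,(2\R\T_P\R+\omega\R)=\B.
\end{align}
With $t_{ij}=q_i^T\T q_j$ we have $\omega=\sum_i\lambda_it_{ii}$, and (\ref{lin})
implies
\begin{align*}
\theta_it_{ii}-\eta^2b\lambda_i\omega=q_i^T\B q_i,\qquad
\eta a(\lambda_i+\lambda_j-2\mu\lambda_i\lambda_j)\,t_{ij}=q_i^T\B q_j
\quad(i\ne j).
\end{align*}
The coefficients of the $t_{ij}$ are positive because $\mu\lambda_{max}<1$.
Multiplying the first equation by $c_i$ and summing gives
\begin{align*}
\eta^2b(1-\rho)\,\omega=\sum_ic_i\,q_i^T\B q_i.
\end{align*}
For $\B=0$ we get in turn $\omega=0$, $\T_P=0$ and, by (\ref{lin}), $\T=0$. So
$\I_{M^2}-\F$ is invertible. For $\B=\I_M$, the right side of (\ref{kron}) is
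$\eta^2bs^2\omega=s^2\sum_ic_i/(1-\rho)$, which is (\ref{msd}).

In \cite[(15)]{peng} the vector $W_{opt}$ is first written with
$\R_g=E[g(z)X(n)X^T(n)]$ in place of $\R$. This is the same vector. Indeed,
independence gives $q_i^T\R_g\varepsilon_w=E[u_i]\,E[g(z)\varepsilon_w^TX(n)]=0$,
so $\R_g\varepsilon_w$ lies in the range of $C$. Together with
$C^T\varepsilon_w=C^TW^*-f$, this gives (\ref{wopt}) with $\R_g$.

\section{Derivation of (\ref{replace})--(\ref{nongauss}) and of $b<a$}

We have $g^j(t)=E[\cos(tY)]$ with $Y\sim\mathcal N(0,j/\sigma^2)$. Hence
$|(g^j)''|\le j/\sigma^2$ and $|(g^j)^{(4)}|\le3j^2/\sigma^4$. In $e=z-w^Tu$, the
term $w^Tu$ is centered and independent of $z$, and its variance tends to
$\rho J_\infty$. Taylor's theorem about $z$, with second-order remainder, gives
(\ref{replace}). Equation (\ref{gauss}) is a Gaussian integral. Finally,
$z-\upsilon\sim\mathcal N(0,\tau^2)$ is independent of $\upsilon$, so Taylor's
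theorem about $\upsilon$, with fourth-order remainder, gives (\ref{nongauss}).

If $s>0$, then $z$ is not constant, so $h(x)=E[(g-g^2)(z-x)]$ is positive and
continuous. Also $E[g(z-x)]\to0$ as $|x|\to\infty$. Hence there is a constant
$N>0$ with $E[g(z-x)]\le a/2+Nh(x)$ for all $x$. Averaging over $x=w^Tu$ and
letting $n\to\infty$ gives $a\le a/2+N(a-b)$. Thus $b<a$.

\section{Derivation of Theorem~\ref{exact}}

The method is standard. We establish polynomial drift inequalities
(cf.\ \cite{jr}) and then decompose according to the last visit to a bounded set
(cf.\ \cite{hajek,pr}). No result of those papers is assumed. The independence of
$u$, $z$ and $w$ shown in Section III-A does not use moments of the noise.

\emph{1) One step.} Condition on $w\ne0$. Put $\psi(t)=tg(t)$,
$\Lambda=\operatorname{diag}(\lambda_i)$, $V=\|w\|^2$, $r=(w^T\Lambda w)^{1/2}$
and $\xi=w^Tu/r\sim\mathcal N(0,1)$. Then $e=z-r\xi$, and by (\ref{scalar}) the
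increment of $V$ is
\begin{align*}
\Delta=2\eta r\,\psi(e)\xi+\eta^2\psi^2(e)\|u\|^2.
\end{align*}
The centered vector $u-\xi\Lambda w/r$ is independent of $(\xi,z)$, so
$E[\|u\|^2\mid\xi,z]\le\tr\Upsilon+\lambda_{max}\xi^2$.

Let $\phi$ be the standard normal density. Suppose that $h$ is integrable and
that $\ell\phi$ is bounded and continuous. The substitution $t=z-r\xi$ and
dominated convergence give
\begin{align}\label{sub}
rE[h(e)\ell(\xi)]=E\int h(t)\,(\ell\phi)\Big(\frac{z-t}{r}\Big)dt
\longrightarrow\ell(0)\phi(0)\int h(t)\,dt\qquad(r\to\infty).
\end{align}
In particular $rE[\psi^2(e)]\to\sigma^3/(2\sqrt2)$, and
$rE[|\psi(e)\xi|^j]\to0$ for $j\ge1$. Next let $\chi(x)=x\phi(x)$. Since
$\int\psi=0$ and $\chi'$ is bounded, the same argument gives
\begin{align*}
r^2E[\psi(e)\xi]
=E\int\psi(t)\,r\Big[\chi\Big(\frac{z-t}{r}\Big)-\chi\Big(\frac zr\Big)\Big]dt
\longrightarrow-\phi(0)\int t\psi(t)\,dt=-\sigma^3.
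\end{align*}
These expectations depend on $w$ only through $r$. Hence, uniformly in the
direction of $w$,
\begin{align*}
\limsup_{r\to\infty}\,rE[\Delta]
\le-\eta\sigma^3\Big(2-\frac{\eta\tr\Upsilon}{2\sqrt2}\Big)<0.
\end{align*}
Since $|\psi|\le\sigma$, we also have, for $j\ge2$,
\begin{align*}
E[|\Delta|^j]=O\big(r^jE[|\psi(e)\xi|^j]+1\big)=o(r^{j-1}).
\end{align*}

The ratio $r^2/V$ lies between two positive constants. In the binomial expansion
of $E[(V+\Delta)^p]$, the term linear in $\Delta$ is therefore at most a negative
constant times $V^{p-3/2}$ for large $V$. All later terms are $o(V^{p-3/2})$. So
there is a level $L>\|\tilde W(0)\|^2$ such that
\begin{align}\label{drift}
E[(V+\Delta)^p]\le V^p-V^{p-2}\qquad\text{for }V>L,\quad p=1,3,5.
\end{align}

\emph{2) All times.} Write $V_n=\|\tilde W(n)\|^2$. For $l\ge0$ and $j\ge1$, let
$A_{l,j}$ be the event that $V_l\le L$ and $V_{l+1},\dots,V_{l+j}>L$. Fix $l$ and
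set $v_p(j)=E[V_{l+j}^p\mathbf 1_{A_{l,j}}]$. By (\ref{drift}),
\begin{align*}
v_p(j+1)\le v_p(j)-v_{p-2}(j),\qquad p=1,3,5.
\end{align*}
In particular $v_1$ is nonincreasing. Moreover
$v_5(1)\le\beta:=E[(\sqrt L+\eta\sigma\|u\|)^{10}]$, which is finite and does not
depend on $l$. Telescoping twice gives, for every $j$,
\begin{align*}
\beta\ge\sum_{i\ge1}v_3(i)\ge\sum_{i\ge1}i\,v_1(i)\ge\frac{j^2}{2}\,v_1(j).
\end{align*}
The event $\{V_n>L\}$ is the disjoint union of the events $A_{n-j,j}$ for
$1\le j\le n$. Therefore
\begin{align*}
E[V_n]\le L+2\beta\sum_{j\ge1}j^{-2}
\end{align*}
for all $n$, which proves Theorem~\ref{exact}.

\end{document}
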